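\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\1}{{\bf 1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Oscillating processes with several noises]{Oscillating Processes Driven by Several Fractional Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
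We study the equation $dX_t=\sigma(X_t)dB_t$, where $B$ is a multidimensional fractional Brownian motion with $H>\frac12$ and $\sigma$ jumps across a hypersurface. The known solutions come from Lamperti or Doss transforms, which force the two normal components of $\sigma$ to be collinear. We solve the equation without this restriction, for every $H>\frac12$ and for jumps of any size. For a hyperplane and constant normal components, we show that an adapted solution starting on the interface exists exactly when the components do not point in opposite directions. For curved interfaces and variable, linearly independent components, we show that almost every noise path admits infinitely many pathwise solutions starting from a given point of the interface.
\end{abstract}

\maketitle

\section{Introduction}
Let $B$ be an $m$-dimensional fractional Brownian motion with Hurst index $H>\frac12$. For smooth $\sigma:\R^d\to\R^{d\times m}$, the equation
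\begin{equation}\label{sde}
X_t=x+\int_0^t\sigma(X_s)\,dB_s
\end{equation}
can be solved path by path, see Lyons \cite{Lyons} and Nualart and R\u{a}\c{s}canu \cite{NR}. Much is now known about adding an irregular drift, see \cite{BLM,SM} for recent results. Matsuda and Mayorcas \cite{MM} proved pathwise uniqueness for a range of H\"older continuous elliptic $\sigma$.

Far less is known when $\sigma$ is discontinuous. Garz\'on, Le\'on and Torres \cite{GLT} treated the case $d=m=1$ in which $\sigma$ takes two positive values. The solution is then of the form
\begin{equation}\label{ogp}
X_t=\alpha_+Y_t\1_{Y_t>0}+\alpha_-Y_t\1_{Y_t<0}
\end{equation}
with $Y=B$. This formula led Ilmonen, Torres and Viitasaari \cite{ITV} to introduce oscillating Gaussian processes. Torres and Viitasaari \cite{TV} extended the construction to scalar coefficients of bounded variation. In higher dimensions, Hinz, T\"olle and Viitasaari \cite{HTV} introduced variability solutions, and proved existence and uniqueness results for them by a Doss transform. This requires $\sigma^{-1}$ to be curl free, and they point out the lack of other existence results. Their later work \cite{HTV2} concerns rough integrals with irregular coefficients.

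To see what the curl condition excludes, consider
\begin{equation}\label{sigma}
\sigma=\sigma_+\1_{F>0}+\sigma_-\1_{F\le0},\qquad a_\pm=\sigma_\pm^{\top}\nabla F .
\end{equation}
We call $\{F=0\}$ the \emph{interface} and $a_\pm\in\R^m$ the \emph{normal components}. If $\sigma^{-1}$ is the Jacobian of a Lipschitz map, then $\sigma_+^{-1}-\sigma_-^{-1}=c\,\nabla F^\top$ on the interface, for some vector $c$. This gives $a_--a_+=(a_+\cdot c)\,a_-$, so the normal components are collinear. Thus already the scalar equation
\begin{equation}\label{two}
dX_t=\1_{X_t>0}\,dB^1_t+\1_{X_t\le0}\,dB^2_t
\end{equation}
is out of reach, and so is a pair of particles whose volatilities depend on their rank. For Brownian motion these models are well understood, see Bass and Pardoux \cite{BP}, Prokaj \cite{Prokaj}, and Fernholz et al.\ \cite{FIKP}. For $H>\frac12$ we know of no earlier existence result with non-collinear normal components.

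The difficulty is that a limit of approximate solutions may acquire an extra term carried by the interface, like the local time in the equation of skew Brownian motion. A function as regular as $B$ cannot vary only on a set of box dimension less than $H$. However, reflected fractional Brownian motion has such a term, and its zero set has dimension exactly $H$ \cite{BCSW}. We therefore have to beat the exponent $H$, for a process which is neither Gaussian nor Markov and whose coefficient is not close to a constant at any scale.

We do this in two ways. Theorem \ref{thm:adapted} concerns a hyperplane and constant $a_\pm$. It gives an adapted weak solution whenever the angle between $a_+$ and $a_-$ is less than $\pi$, and it shows that this condition is sharp. Theorem \ref{thm:pathwise} concerns curved interfaces and Lipschitz $\sigma_\pm$ with linearly independent $a_\pm$. It gives a solution for almost every path of $B$, and infinitely many if $x$ lies on the interface. All these solutions are variability solutions, and the integrals are classical Riemann--Stieltjes integrals. Hence the uniqueness theorem of \cite{HTV} fails without the curl condition, even for an elliptic $\sigma$ that takes two arbitrarily close values. It is noted in \cite{ITV} that, for fractional noise, no link is known between equations with a discontinuous coefficient and equations with a local time term. Corollary \ref{cor:reflected} provides one: reflected fractional Brownian motion is a uniform limit of exact solutions of \eqref{two}.

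The first proof rests on a discrete Tanaka inequality in which every scale contributes a nonnegative amount. It uses positive association, in the spirit of Pitt \cite{Pitt}, and the backward dual of a monotone flow, as in \cite{TW}. The second proof removes the reflection term scale by scale. It resembles convex integration \cite{DS}, but the oscillations are found in the noise. Both proofs turn a bound on a sum over scales into a power saving by an argument of John--Nirenberg type \cite{JN}.

In Section \ref{sec:regular} we define the solution class and collect its basic properties. Section \ref{sec:main} contains the two theorems, their proofs, and examples. The last section lists what remains open.

\section{Regular solutions}\label{sec:regular}
We fix $\frac12<\gamma<H<1$ and work on the time interval $[0,1]$. The coefficient $\sigma$ is given by \eqref{sigma}, where $\sigma_\pm$ and $\nabla F$ are bounded and Lipschitz, and $\nabla F\neq0$ on the interface. We use the representation
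$$
B_v-B_u=\int_\R k_{u,v}(r)\,dW_r,\qquad k_{u,v}(r)=c_H\big[(v-r)_+^{H-\frac12}-(u-r)_+^{H-\frac12}\big],
$$
with $B_0=0$ and $W$ a two-sided Brownian motion in $\R^m$. Since $H>\frac12$, we have $k_{u,v}\ge0$ for $u\le v$. The increments of $W$ up to time $s$ generate $\cF_s$, and $\E_s=\E[\,\cdot\,|\cF_s]$.

Let $C^{H-}$ be the set of paths that are H\"older continuous of every order less than $H$. We use Young's inequality \cite{Young}: if $f,g$ are $\gamma$-H\"older and $u\le r\le v$, then $\int_u^vf\,dg$ and each of its Riemann sums differ from $f_r(g_v-g_u)$ by at most $C[f]_\gamma[g]_\gamma|v-u|^{2\gamma}$.

A \emph{cell} of generation $k\ge0$ is an interval $I=[j4^{-k},(j+1)4^{-k}]\subset[0,1]$. We write $s_I$ for its left endpoint, $I^{(i)}$ for its ancestor $i$ generations up, and $f(I)$ for the increment of $f$ over $I$. The letters $I,J$ always denote cells. For continuous $f$ put
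$$
\|f\|_I=\sup_{J\subset I}\,(|I|/|J|)^\gamma|f(J)|.
$$
Chaining gives $\osc_If\le C\|f\|_I$. Directly from the definition,
\begin{equation}\label{norms}
\|f\|_J\le(|J|/|I|)^\gamma\|f\|_I\ \text{ for }J\subset I,\qquad \|f\|_I\le4\max_{J\text{ child of }I}\|f\|_J .
\end{equation}

\begin{definition}[Regular solution]
For a continuous real path $y$, let $N_k(y)$ be the number of cells $I$ of generation $k$ with $\min_I|y|<|I|^H$. We call $y$ \emph{thin} if $N_k(y)=O(4^{k(H-\eta)})$ for some $\eta>0$.

Given a path of $B$, a \emph{regular solution} is a path $X\in C^{H-}$ such that $F(X)$ is thin and \eqref{sde} holds for all $t$. Here the integral is the limit of Riemann sums with arbitrary partitions and evaluation points, as the mesh tends to zero.

A \emph{regular weak solution} is a process $X$, defined together with $W$ on some probability space, which is almost surely a regular solution and is such that, for each $s$, the increments of $W$ after $s$ are independent of $\cF_s\vee\sigma(X_r:r\le s)$.
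\end{definition}

Note that $N_k$ is lower semicontinuous under uniform convergence. By passing to ancestors, one sees that thinness is unchanged if the threshold $|I|^H$ is multiplied by a constant. The next lemma shows that no extra term can live on the zeros of a thin path.

\begin{lemma}\label{lem:remove}
Let $y$ be thin, let $Z\in C^{H-}$, and let $g$ be bounded. Suppose that
$$
|Z_v-Z_u-g_r(B_v-B_u)|\le C|v-u|^{2\gamma}
$$
whenever $u\le r\le v$ and $y$ has no zero in $[u,v]$. Then $Z_t=Z_0+\int_0^tg\,dB$ in the Riemann--Stieltjes sense. In particular, if $Z\in C^{H-}$ is locally constant on $\{y\ne0\}$, then $Z$ is constant.
\end{lemma}
\begin{proof}
Compare $Z_t-Z_0$ with a Riemann sum of mesh at most $4^{-j}$. The intervals without zeros contribute $O(4^{-j(2\gamma-1)})$. At most $6N_k(y)$ intervals have length in $(4^{-k-1},4^{-k}]$ and contain a zero, and each contributes $O(4^{-k(H-\eta/2)})$. Their total over $k\ge j$ is $O(4^{-j\eta/2})$.
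\end{proof}

\begin{remark}
If $y$ is thin, then $\{|y|<4^{-kH}\}$ has Lebesgue measure $O(4^{-k(1-H+\eta)})$. Hence a regular solution satisfies $\int_0^1|F(X_t)|^{-s}dt<\infty$ for some $s\in(\frac{1-H}H,1)$. Locally, the Riesz potential of order $1-s$ of $|D\sigma|$ is at most $C(1+|F|^{-s})$, so the variability condition in \cite[Definition 3.1]{HTV} holds. The generalised Stieltjes integral used there agrees with ours, since both are limits of the integrals of moving averages of $\sigma(X)$.
\end{remark}

We next show that, around every time, the noise is of typical size at most scales. For $f:\R\to\R^m$ let $f_I(r)=|I|^{-1/2}f((r-s_I)/|I|)$. A \emph{gauge} is a family of random variables
$$
\Theta(I)=\sup_{f\in\mathcal A}\Big|\int f_I\cdot dW\Big|
$$
with $\E\Theta([0,1])<\infty$, where $\mathcal A$ is countable and bounded in $L^p\cap L^{p'}$ for some conjugate exponents $p<2<p'$. The maximum of two gauges is a gauge. With $\nu=\frac1p-\frac12$, H\"older's inequality gives
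\begin{equation}\label{orth}
|\langle f_I,g_J\rangle_{L^2}|\le C(|J|/|I|)^\nu,\qquad f,g\in\mathcal A .
\end{equation}
For $q$ near $2$ we have $\|k_{u,v}\|_{L^q}=C|v-u|^{H-1/2+1/q}$. Therefore $\Theta_0(I)=|I|^{-H}\|B\|_I$ is a gauge.

\begin{lemma}\label{lem:scales}
Let $\Theta$ be a gauge and $\varepsilon>0$. There is a constant $K$ such that, almost surely, for all large $k$ and every cell $I$ of generation $k$, at most $\varepsilon k$ of the numbers $\Theta(I^{(1)}),\dots,\Theta(I^{(k)})$ exceed $K$.
\end{lemma}
\begin{proof}
The sum of these numbers has mean at most $Ck$. By \eqref{orth}, it is a supremum of centred Gaussian variables with variances at most $Ck$. By Gaussian concentration it exceeds $\varepsilon Kk$ with probability at most $8^{-k}$, if $K$ is large. Sum over the $4^k$ cells and apply the Borel--Cantelli lemma.
\end{proof}

Given a gauge $\Theta$ and a process $Y$, we call a cell \emph{$K$-good} if
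$$
\Theta(I)\le K\quad\text{and}\quad|Y_{s_I}|\le K|I|^H .
$$
The last result of this section shows that it is enough to count good cells.

\begin{proposition}\label{prop:criterion}
Let $\Theta$ be a gauge and let $Y^n$ be continuous processes. Suppose that $\osc_IY^n\le C\|B\|_I$ for all cells with generation between $k_*$ and $n$, where the constant $C$ and the finite random variable $k_*$ do not depend on $n$. Let $\eta\in(0,H/2)$, and let $M_n(K)$ be the sum of $|J|^{H-2\eta}$ over the cells of generation at most $n/2$ that are $K$-good for $Y^n$. If $(M_n(K))_n$ is tight for every $K$, then the sequence
\begin{equation}\label{count}
\max_{k\le n/2}4^{-k(H-\eta)}N_k(Y^n)
\end{equation}
is tight.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:scales} to $\Theta\vee\Theta_0$ with $\varepsilon=\eta$, and call the constant $K'$. For $k$ above a random threshold independent of $n$, every cell $I$ of generation $k$ has an ancestor $J=I^{(i)}$ with $i\le\eta k+1$ and $(\Theta\vee\Theta_0)(J)\le K'$. If $I$ is counted in $N_k(Y^n)$, then $J$ is $K$-good with $K=1+(C+1)K'$. Each $J$ arises from at most $4^{\eta k+1}$ cells $I$, and $|J|\ge4^{-k}$. Hence $N_k(Y^n)\le4^{\eta k+1}4^{k(H-2\eta)}M_n(K)$ for such $k\le n/2$. For the remaining $k$ use $N_k\le4^k$.
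\end{proof}

\section{Existence and non-uniqueness}\label{sec:main}
The first main theorem settles the existence of adapted solutions when the normal components are constant. It is proved in Subsection \ref{sub:adapted}.

\begin{theorem}\label{thm:adapted}
Let $F(x)=x_1$ and $\sigma_\pm\in C_b^2$. Suppose that the first rows $a_\pm$ of $\sigma_\pm$ are constant nonzero vectors. Let $\theta\in[0,\pi]$ be the angle between them, and put $\alpha_\pm=|a_\pm|$.
\begin{enumerate}
\item If $\theta<\pi$, then \eqref{sde} has a regular weak solution for every $x\in\R^d$.
\item If $\theta=0$, then the first coordinate of every regular solution is given by \eqref{ogp} with $Y=Y_0+\alpha_+^{-1}a_+\cdot B$.
\item If $\theta=\pi$ and $x_1=0$, then almost surely \eqref{sde} has no regular solution.
\end{enumerate}
\end{theorem}

For a general interface we impose the following condition.

\begin{assumption}\label{ass}
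There is $\rho\in(0,1]$ such that $|ua_+(z)+va_-(z)|^2\ge\rho(u^2+v^2)$ for all $u,v\in\R$ and all $z$ with $|F(z)|\le\rho$.
\end{assumption}

The second main theorem is proved in Subsection \ref{sub:pathwise}.

\begin{theorem}\label{thm:pathwise}
Suppose that Assumption \ref{ass} holds, and fix $x\in\R^d$. Then almost surely the following statements are true.
\begin{enumerate}
\item If $F(x)\ge0$, then for every $\varepsilon>0$ there is a regular solution with $F(X_t)\ge-\varepsilon$ for all $t$. If $F(x)\le0$, then for every $\varepsilon>0$ there is one with $F(X_t)\le\varepsilon$ for all $t$.
\item If $F(x)=0$, then there are infinitely many regular solutions.
\end{enumerate}
\end{theorem}

\begin{remark}
The construction behind Theorem \ref{thm:pathwise} looks a short time ahead, and we do not claim that these solutions are adapted. The theorem disproves uniqueness for a fixed noise path, which is the notion used in \cite{HTV}. It does not decide uniqueness among adapted solutions.
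\end{remark}

\subsection{Proof of Theorem \ref{thm:adapted}}\label{sub:adapted}
Put $e_\pm=a_\pm/\alpha_\pm$ and
$$
P=\tfrac12(e_++e_-)\cdot B,\qquad Q=\tfrac12(e_+-e_-)\cdot B .
$$
Let $\beta$ and $\beta'$ be the corresponding projections of $W$. They are independent. Until the final proof of this subsection we assume that $0<\theta<\pi$, so both are nondegenerate. Constants may depend on $\theta$. The transformation \eqref{ogp} suggests solving
\begin{equation}\label{PQ}
dY=dP+\sgn(Y)\,dQ,\qquad\text{where }\sgn(0)=1 .
\end{equation}
We use a monotone splitting scheme. Define
$$
S_q(y)=\sgn(y)(|y|+q)_+,\qquad\Phi_{p,q}(y)=S_q(y+p/2)+p/2 .
$$
Let $h=4^{-n}$. For grid points $t\in h\mathbb N$, put $p_t=P_{t+h}-P_t$, $q_t=Q_{t+h}-Q_t$, and
$$
Y_{t+h}=\Phi_{p_t,q_t}(Y_t),\qquad\xi_t=\sgn(Y_t).
$$
The initial value $Y_0$ is the number that \eqref{ogp} maps to $x_1$. We interpolate linearly, and write $Y^n$ when $n$ matters.

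\begin{lemma}\label{lem:scheme}
The function $\Phi_{p,q}(y)$ is nondecreasing in $y$ and in $p$. It equals $y+p+\sgn(y)q$ if $|y|>|p|+|q|$. Moreover:
\begin{enumerate}
\item $|\Phi_{p,q}(y)|\ge|y|+\sgn(y)p+q$.
\item If $z\ne p/2$ and $y<\Phi_{-p,-q}(z)$, then $\Phi_{p,q}(y)<z$. The same holds with both inequalities reversed.
\item $|Y_v-Y_u|\le5(\osc_{[u,v]}P+\osc_{[u,v]}Q)$ for grid points $u<v$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two assertions are clear. Let $\zeta=\sgn(y+p/2)$. Then $|\Phi_{p,q}(y)|\ge\zeta\Phi_{p,q}(y)\ge|y+p/2|+q+\zeta p/2$. Since $|y+p/2|\ge|y|+\sgn(y)p/2$ and $\zeta p\ge\sgn(y)p$, we get (1).

For (2), by translation it suffices to take $p=0$ and $z\ne0$. Let $y<S_{-q}(z)$. If $y<0<z$, then $S_q(y)\le0<z$. If $z>0$ and $y\ge0$, then $y+q<z$, so $S_q(y)<z$. If $z<0$, then $y<0$ and $|y|+q>|z|$, so again $S_q(y)<z$. The reversed statement is checked in the same way.

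For (3), let $\omega$ be the sum of the two oscillations. Each step has size at most $\omega$. While $|Y|>\omega$, the scheme follows $P+Q$ or $P-Q$ without changing sign. So either $|Y_v-Y_u|\le\omega$, or $|Y|\le\omega$ at some grid point. In the latter case, the first and last such points give $|Y_u|\le2\omega$ and $|Y_v|\le3\omega$.
\end{proof}

Let $\Xi$ be a bounded function of the variables $p_t,q_t$ which is nondecreasing in each $p_t$. It may also depend on $\cF_s$. For $0\le f\in L^2([s,1])$ we have
\begin{equation}\label{assoc}
\E\Big[\Xi\int_s^1f\,d\beta\ \Big|\ \cF_s,\beta'\Big]\ge0 .
\end{equation}
Indeed, condition also on the part of $\beta$ that is independent of $\int f\,d\beta$. Raising $\int f\,d\beta$ then adds a drift proportional to $f$ to $\beta$. Since $k_{t,t+h}\ge0$, no $p_t$ decreases. Thus $\Xi$ is a nondecreasing function of a centred Gaussian variable, and \eqref{assoc} follows.

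For $t\ge s$, split $B_t-B_s$ into the \emph{prediction} $\pi^s(t)=\int_{-\infty}^sk_{s,t}\,dW$ and the \emph{innovation} $\int_s^tk_{s,t}\,dW$. The prediction is smooth for $t>s$. Put
$$
\Theta_1(I)=\sup_{0<u\le1}u^{1/2}|I|^{1-H}\,\big|\dot\pi^{s_I}(s_I+u|I|)\big| .
$$
This is a gauge. Indeed, the kernel $u^{1/2}(u-r)^{H-3/2}\1_{r<0}$ has $L^q$ norm $Cu^{H-1+1/q}$ for $q$ near $2$, and by scaling the supremum over $u\in[2^{-j-1},2^{-j}]$ has mean $C2^{-j(H-1/2)}$. In this subsection, good cells are defined with $\Theta_1$. Thus the event that $I$ is $K$-good belongs to $\cF_{s_I}$.

For a cell $J$ of generation less than $n$, let $J'$ be its first half and $J''$ its last quarter. Define its \emph{energy} by
$$
\mathcal E(J)=h|J|^{H-3/2}\sum_{t:\,[t,t+h]\subset J''}\E_{s_J}\big[\xi_t\,\beta(J')\big].
$$
It is nonnegative by \eqref{assoc}. The next proposition bounds the total energy over all scales.

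\begin{proposition}\label{prop:upper}
For every cell $I$ of generation less than $n$,
$$
\E_{s_I}\sum_{J\subset I}\mathcal E(J)\le C(1+\Theta_1(I))|I|^H,
$$
where the sum is over generations less than $n$, and $C$ does not depend on $n$.
\end{proposition}
\begin{proof}
Write $s=s_I$. Summing Lemma \ref{lem:scheme}(1) over the steps in $I$ and using Lemma \ref{lem:scheme}(3) gives $\sum_t\xi_tp_t\le C\osc_IB$. The prediction has total variation at most $2\Theta_1(I)|I|^H$ on $I$, and the innovation has mean oscillation $C|I|^H$. Hence
$$
\sum_t\E_s\Big[\xi_t\int_s^1k_{t,t+h}\,d\beta\Big]\le C(1+\Theta_1(I))|I|^H .
$$
Fix $t$, and consider the cells $J\subset I$ with $[t,t+h]\subset J''$. Their first halves $J'$ are disjoint, and $k_{t,t+h}\ge ch|J|^{H-3/2}$ on $J'$. So \eqref{assoc} applies to $\Xi=\xi_t$ and
$$
f=k_{t,t+h}-ch\sum_J|J|^{H-3/2}\1_{J'} .
$$
Summing over $t$ and using the tower property proves the claim.
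\end{proof}

We now show that each good cell carries a definite amount of energy. This says that the interface can be crossed at every scale, uniformly in the mesh.

\begin{proposition}\label{prop:lower}
For every $K$ there are $c_K>0$ and $n_K$ such that $\mathcal E(J)\ge c_K|J|^H$ for every $K$-good cell $J$ of generation at most $n-n_K$.
\end{proposition}
\begin{proof}
Condition on $\cF_{s_J}$ and rescale $J$ to $[0,1]$. Then $|Y_0|\le K$, the prediction satisfies $|\dot\pi^0(u)|\le Ku^{-1/2}$, and the mesh $h$ is as small as we wish. Fix a grid point $t\in[\frac34,1)$ and put $g=\beta_{1/2}-\beta_0$. We must prove $\E[\xi_tg]\ge c$. All constants below may depend on $K$, but not on $h$, $t$ or the past.

\emph{Step 1: leaving the interface.} By Lemma \ref{lem:scheme}(1) and \eqref{assoc},
$$
\E\big[|Y_{1/4}|\ \big|\ \beta'\big]\ge\int_0^{1/4}k_{0,1/4}\,d\beta'-C .
$$
Jensen's inequality gives $\E(|Y_{1/4}|-1)_+\ge c$, and Lemma \ref{lem:scheme}(3) gives $\E Y_{1/4}^2\le C$. By the Cauchy--Schwarz inequality, $\PP(|Y_{1/4}|>1)\ge2c_1$ for some $c_1>0$. We can therefore choose a small $\tau=4^{-j}\le\frac14$ and a large $M$ such that the following event $E_1\in\cF_{1/2}$ has probability at least $c_1$, whenever $h\le\min(\tau,\frac1{16})$:
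\begin{itemize}
\item on $[\frac14,\frac14+\tau]$ the path $Y$ has a constant sign $\zeta$, $|Y|\ge\frac12$, and $|p_u|+|q_u|<\frac12$;
\item $|Y_{1/2}|\le M$, and $|\dot\pi^{1/2}(\frac12+u)|\le Mu^{-1/2}$ for $0<u\le\frac12$.
\end{itemize}

\emph{Step 2: crossing.} We claim that on $E_1$, given $\cF_{1/2}$, each of the two values of $\xi_t$ has probability at least $c_2>0$. We treat $\xi_t=-1$; the other value is symmetric. In this step everything is conditional on $\cF_{1/2}$. Let $\tilde P,\tilde Q$ be the innovations of $P,Q$ after time $\frac12$, let $\tilde p_u$ be the grid increments of $\tilde P$, and let $a=\frac58$.

Add the drift $-\mu$ to $\beta$ on $[\frac12,1]$. This adds the drift $-\mu c_H(u-\frac12)^{H-1/2}$ to $P$. For $\mu=\mu(M)$ large enough, the new increments satisfy $p_u\le\tilde p_u$ for all $u\ge a$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, it suffices to bound $\PP(Y_t<0)$ from below for this shifted scheme. It satisfies
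$$
|Y_a|\le\Lambda:=C+5\osc_{[1/2,a]}\tilde P+5\osc_{[1/2,a]}\tilde Q .
$$
Define a backward path by
$$
Z_t=0,\qquad Z_u=\Phi_{-\tilde p_u,-q_u}(Z_{u+h}),\quad a\le u<t .
$$
The Gaussian vector $(\tilde p_u)$ is nondegenerate and independent of $\beta'$, so almost surely $Z_{u+h}\ne\tilde p_u/2$ for all $u$. By monotonicity and Lemma \ref{lem:scheme}(2), $Y_u<Z_u$ implies $Y_{u+h}<Z_{u+h}$. Thus $Z_a>\Lambda$ implies $Y_t<0$. Changing the sign of $\tilde P$ almost surely changes the sign of $Z$, and preserves $\Lambda$. Hence
$$
\PP(Y_t<0)\ge\tfrac12\PP(|Z_a|>\Lambda).
$$
By Lemma \ref{lem:scheme}(1), $|Z_a|\ge-\sum_u\sgn(Z_{u+h})\tilde p_u-(Q_t-Q_a)$. Each $-\sgn(Z_{u+h})$ is nondecreasing in the increments of $\tilde P$, so \eqref{assoc} gives
$$
\E\big[|Z_a|-\Lambda\ \big|\ \beta'\big]\ge-(\tilde Q_t-\tilde Q_a)-5\osc_{[1/2,a]}\tilde Q-C .
$$
Given $\cF_a$, the right side is Gaussian. Its conditional variance is bounded below, since $t-a\ge\frac18$, and its conditional mean is bounded in $L^2$. So its positive part has mean at least $c$. Also $\E Z_a^2\le C$. As in Step 1, we get $\PP(|Z_a|>\Lambda)\ge c$, which proves the claim.

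\emph{Step 3: the effect of $g$.} By Steps 1 and 2, for $M'$ large the event
$$
E_2=E_1\cap\{\xi_t=-\zeta\}\cap\big\{|g|+\osc_{[0,1]}P+\osc_{[0,1]}Q\le M'\big\}
$$
has probability at least $c_1c_2/2$. Let $\xi_t(r)$ be the value of $\xi_t$ when $g$ is set to $r$ and the noise independent of $g$ is kept. It is nondecreasing in $r$.

Suppose that $E_2$ holds with $\zeta=1$, and raise $g$ to a value $R>M'$. No $p_u$ decreases, and the increment of $P$ over $[\frac14,\frac14+\tau]$ grows by at least $c\tau(R-M')$. The new path dominates the old one, so it is at least $\frac12$ on this interval. Since $\Phi_{p,q}(y)\ge y+p+q$ when $y+p/2\ge0$, the new path is at least $c\tau(R-M')-M'$ at time $\frac14+\tau$. Fix $R$ so that this exceeds $5M'$. By monotonicity and Lemma \ref{lem:scheme}(3), the path then stays positive up to time $1$. Thus $\xi_t(R)=1$, while $\xi_t(-R)\le\xi_t=-1$. The same conclusion holds, symmetrically, if $\zeta=-1$. By symmetry of $g$, monotonicity and independence,
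$$
\E[\xi_tg]=\E\big[(\xi_t(g)-\xi_t(-g))\,g\1_{g>0}\big]\ge\E[g\1_{g>R}]\,\E[\xi_t(R)-\xi_t(-R)]\ge c_1c_2\,\E[g\1_{g>R}] .
$$
This completes the proof.
\end{proof}

\begin{proposition}\label{prop:tight}
For the scheme $Y^n$, the sequence \eqref{count} is tight for some $\eta>0$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:scales} to $\Theta_0\vee\Theta_1$ with $\varepsilon=\frac12$, and call the constant $K_0$. Choose $C\ge1$ such that $\osc_IY\le C\|B\|_I$ for cells of generation at most $n$, and put $K_1=1+CK_0$. Let $n\ge2n_{K_1}$. Call a cell \emph{marked} if it is $K_1$-good and has generation at most $n/2$. For $\lambda\in(0,1]$, let $w(J)=(1+\lambda)^j$, where $j$ is the number of marked cells strictly containing $J$. Then $w(J)$ is $\cF_{s_J}$-measurable and
$$
w(J)=1+\lambda\sum_{I\supsetneq J,\ I\text{ marked}}w(I).
$$
The number $\Sigma=\E\sum_Jw(J)\mathcal E(J)$ is finite. Propositions \ref{prop:upper} and \ref{prop:lower} give
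$$
\Sigma\le C+C\lambda(1+K_1)\,\E\sum_{I\text{ marked}}w(I)|I|^H\le C+C\lambda(1+K_1)c_{K_1}^{-1}\,\Sigma .
$$
Fix $\lambda$ so small that this implies $\Sigma\le2C$ for all such $n$.

Now let $K$ be arbitrary. For $n\ge2n_K$, Proposition \ref{prop:lower} shows that the sum of $w(J)|J|^H$ over the $K$-good cells of generation at most $n/2$ has mean at most $2C/c_K$. Let $J$ be such a cell, of generation $k$. An ancestor $I$ of $J$ is marked if $(\Theta_0\vee\Theta_1)(I)\le K_0$ and $|I|^H\ge K|J|^H$. Hence $w(J)\ge(1+\lambda)^{k/2-C(K)}$ for $k$ above a random threshold independent of $n$. Proposition \ref{prop:criterion} now applies, with $\eta$ defined by $4^{2\eta}=(1+\lambda)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapted}]
Let $0<\theta<\pi$. By Lemma \ref{lem:scheme}(3), each H\"older seminorm of $Y^n$ is at most a constant times that of $B$. So $(Y^n,W,B)$ converges in law along a subsequence to some $(Y,W,B)$ with $Y\in C^{H-}$. By Proposition \ref{prop:tight} and the lower semicontinuity of $N_k$, the path $Y$ is almost surely thin. Using the Skorokhod representation, we see that \eqref{PQ} holds on every interval free of zeros of $Y$.

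Two independence properties pass to the limit. Since $Y^n|_{[0,s]}$ is $\cF_{s+h}$-measurable, the increments of $W$ after $s$ are independent of $\cF_s\vee\sigma(Y_r:r\le s)$. Also, $Y$ is independent of the component $B^\perp$ of $B$ orthogonal to $a_\pm$.

If $\theta=0$, then $Q=0$ and $Y=Y_0+P$ has the same properties. To check that it is thin, note that for large $k$ a cell counted in $N_k(Y)$ has $|Y_{s_I}|\le|I|^\gamma$. The mean number of such cells is $O(4^{k(1-\gamma)})$, and $1-\gamma<H$.

In both cases, define an $\R^m$-valued process $G$ by
$$
\tfrac12(e_++e_-)\cdot G=|Y|-|Y_0|-Q,\quad\tfrac12(e_+-e_-)\cdot G=Y-Y_0-P,\quad G^\perp=\int_0^\cdot\sgn(Y)\,dB^\perp .
$$
The last integral is a Wiener integral, conditionally on $Y$. The covariance kernel $H(2H-1)|u-v|^{2H-2}$ is positive, so the conditional variances of the increments of $G^\perp$ are at most those of $B^\perp$. Kolmogorov's criterion gives $G\in C^{H-}$. On intervals free of zeros of $Y$ we have $dG=\sgn(Y)\,dB$. As $\sigma_\pm\in C_b^2$, the Young equation
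\begin{equation}\label{BG}
dX=\tfrac12(\sigma_++\sigma_-)(X)\,dB+\tfrac12(\sigma_+-\sigma_-)(X)\,dG,\qquad X_0=x,
\end{equation}
has a unique solution in $C^{H-}$, and it is adapted to $(B,G)$ \cite{Lyons,NR}. On $\{\pm Y>0\}$ it satisfies $dX=\sigma_\pm(X)dB$. So the difference between $X^1$ and the right side of \eqref{ogp} is locally constant on $\{Y\ne0\}$, and it vanishes by Lemma \ref{lem:remove}. Thus $X^1$ is thin and has the sign of $Y$. Young's inequality and Lemma \ref{lem:remove} now give \eqref{sde}. This proves (1).

Finally, let $X$ be any regular solution, and let $Y$ be the path that \eqref{ogp} maps to $X^1$. Then $Y$ is thin, and $dY=e_\pm\cdot dB$ on $\{\pm Y>0\}$. If $\theta=0$, Lemma \ref{lem:remove} shows that $Y-e_+\cdot B$ is constant, which is (2). If $\theta=\pi$ and $x_1=0$, it shows that $|Y|=e_+\cdot B$. The right side almost surely takes negative values, which proves (3).
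\end{proof}

\subsection{Proof of Theorem \ref{thm:pathwise}}\label{sub:pathwise}
Until the final proof of this subsection we take $F(z)=z_1$ and $x_1\ge0$. We write $Y=X^1$ and $b_\pm=\pm a_\pm$. The plan is to start from a path reflected at the interface, and to let it visit the other side briefly whenever this reduces the reflection term.

Let $U^+,U^-$ be continuous real paths and let $\chi\in\{+,-\}$. The \emph{dynamics with control $\chi$}, started from $y$, is defined as follows. If $\chi y<0$, then $|Y|$ follows the increments of $U^{-\chi}$ until it first reaches zero. From then on, or from the start if $\chi y\ge0$, the path $\chi Y$ follows $U^\chi$ with Skorokhod reflection at zero. The \emph{side} $\xi$ is $-\chi$ in the first phase and $\chi$ in the second. Thus
\begin{equation}\label{refl}
d|Y|=dU^\xi+dL,
\end{equation}
where $L$ is nondecreasing and grows only on $\{Y=0\}$. On any interval, $L$ grows by at most the oscillation of $U^\chi$. Restarting the dynamics with the same control does not change it.

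Put $\epsilon=\frac1{20}$ and $\ell_1(r)=-4r$. Let $\ell_2$ be the continuous function with $\ell_2(0)=0$ which is constant on $[\frac14,\frac12]$ and has slope $-4$ elsewhere.

\begin{lemma}\label{lem:switch}
Let $I$ be a cell, $s=s_I$, and $A>0$. Suppose that $|Y_s|\le\epsilon A$ and that, for $0\le r\le\frac34$,
$$
|U^\chi_{s+r|I|}-U^\chi_s-A\ell_1(r)|\le\epsilon A,\qquad|U^{-\chi}_{s+r|I|}-U^{-\chi}_s-A\ell_2(r)|\le\epsilon A .
$$
Then the controls $(\chi,-\chi,\chi,\chi)$ on the four quarters of $I$ lead to the same terminal value of $Y$ as the constant control $\chi$, and they reduce $L(I)$ by at least $A/2$.
\end{lemma}
\begin{proof}
Rescale so that $A=1$ and $I=[0,4]$. The slopes of $\ell_1,\ell_2$ become $-1$ or $0$. Within $[0,3]$, the increments of $U^\chi,U^{-\chi}$ are within $2\epsilon$ of those of $\ell_1,\ell_2$, and hence are at most $2\epsilon$. So $|Y|\le3\epsilon$ on $[0,3]$ under either choice of controls. It follows that $Y$ reaches zero within time $5\epsilon$ whenever its current driver is close to a line of slope $-1$.

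Both paths are thus on side $\chi$ just before time $1$. The switched path moves to side $-\chi$ at a time $\tau_1\in[1,1+5\epsilon]$ and returns at a time $\tau_2\in[2,2+5\epsilon]$. After $\tau_2$, both paths are reflections of $U^\chi$. They merge when the one farther from the interface reaches zero, which happens by time $2+10\epsilon<3$. By \eqref{refl}, the reduction of $L(I)$ equals the increment of $U^{-\chi}-U^\chi$ over $[\tau_1,\tau_2]$. This is at least $2-\tau_1-4\epsilon\ge1-9\epsilon>\frac12$.
\end{proof}

Say that $\psi\in C_c^\infty((0,1);\R^m)$ \emph{fits} $(z,\chi)$ if
$$
|b_\chi(z)\cdot\psi-\ell_1|\le\epsilon/3\quad\text{and}\quad|b_{-\chi}(z)\cdot\psi-\ell_2|\le\epsilon/3\qquad\text{on }[0,\tfrac34].
$$
By Assumption \ref{ass}, the pairs $(b_+(z),b_-(z))$ with $|z_1|\le\rho$ lie in a compact set of linearly independent pairs. So there is a finite set $\Psi$ which contains a fitting function for every such $z$ and both $\chi$. Write $\psi^I(t)=\psi((t-s_I)/|I|)$, extended by zero outside $I$. Fix $\delta\in(0,\epsilon]$ such that $\|f\|_I\le\delta$ implies $\|b_\pm\|_\infty\osc_If\le\epsilon/3$.

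We now define an approximation $X=X^n$, which also depends on a small $A_0>0$. Let $\kappa(t)=4^{-n}\lfloor4^nt\rfloor$. On each cell $I$ of generation $n$, the path $Y$ follows the dynamics with a control $\chi_I$ and with the drivers $dU^\pm=b_\pm(X_\kappa)\cdot dB$. The whole path is given by
\begin{equation}\label{euler}
dX=\sigma_\xi(X_\kappa)\,dB+(1,0,\dots,0)^\top\xi\,dL,\qquad X_0=x .
\end{equation}
The controls are assigned by visiting the cells depth first, from left to right, starting with $\chi_{[0,1]}=+$. When we reach a cell $I$ of generation less than $n$, we know $\chi_I$ and the path $X$ up to time $s_I$. We call $I$ \emph{active} if there are $A\in[|I|^H,A_0]$ and $\psi\in\Psi$ fitting $(X_{s_I},\chi_I)$ such that
\begin{equation}\label{active}
|Y_{s_I}|\le\delta A\qquad\text{and}\qquad\|B-A\psi^I\|_I\le\delta A .
\end{equation}
Let $A_I$ be the least such $A$. The children of an active cell receive the controls $(\chi_I,-\chi_I,\chi_I,\chi_I)$. The children of any other cell all receive $\chi_I$. Note that an active cell satisfies $\|B\|_I\le C_1A_I$, with $C_1$ depending only on $\Psi$.

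The next proposition is a deterministic counterpart of Proposition \ref{prop:upper}.

\begin{proposition}\label{prop:det}
There are constants $c_0,C_0>0$ such that the following holds for all $n$ and all sufficiently small $A_0$. Every active cell satisfies $\|B\|_I\le c_0$. Every cell with $\|B\|_I\le c_0$ satisfies
$$
\|X\|_I\le C_0\|B\|_I\qquad\text{and}\qquad\sum_{J\subset I,\ J\text{ active}}A_J\le C_0\|B\|_I .
$$
If such a cell has generation at most $n$, then $Y$ has the same value at its right endpoint as the dynamics with constant control $\chi_I$, started from $Y_{s_I}$ and driven by the same $U^\pm$.
\end{proposition}
\begin{proof}
In this proof $C$ denotes constants that do not depend on $C_0$, $A_0$ or $n$. Let $I$ have generation $k\le n$, let $f$ be Lipschitz, and let $Z$ be continuous. Then
\begin{equation}\label{young}
\sup_{t\in I}\Big|\int_{s_I}^t\big(f(X_\kappa)-f(X_{s_I})\big)dZ\Big|\le C\,\mathrm{Lip}(f)\,\|X\|_I\|Z\|_I .
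\end{equation}
Indeed, telescope the integrand over the grids of generations $k,\dots,n$. Passing to generation $k+j$ produces at most $4^j$ terms, each bounded by $C\,\mathrm{Lip}(f)4^{-2\gamma j}\|X\|_I\|Z\|_I$, and $2\gamma>1$.

Put $G=\int\xi\,dB$ and $c_0=1/(4C_0)$, and require $C_1A_0\le c_0$. On a cell of generation at least $n$, the coefficients are frozen and the side changes at most once. There $\|X\|_I+\|G\|_I\le C\|B\|_I$, and the claims hold if $C_0$ is large. We proceed by induction from small cells to large ones.

Let $\|B\|_I\le c_0$. By \eqref{norms} and the induction hypothesis,
$$
\|X\|_I\le4C_0\|B\|_I\le1 .
$$
By \eqref{young}, $\osc_IU^\pm\le C\|B\|_I$. Similarly, on an active cell $J\subset I$, the path $U^\pm-U^\pm_{s_J}$ differs from $b_\pm(X_{s_J})\cdot(B-B_{s_J})$ by at most $CC_0C_1^2A_J^2$. This is at most $\epsilon A_J/3$ if $A_0$ is small. Together with \eqref{active} and the choice of $\psi$ and $\delta$, this shows that Lemma \ref{lem:switch} applies to $J$ with $A=A_J$.

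Now keep $U^\pm$ fixed. Go through the active cells $J\subset I$, smallest first, and restore the constant control $\chi_J$ on each. By Lemma \ref{lem:switch}, each such operation leaves $Y$ unchanged outside $J$ and raises $L(I)$ by at least $A_J/2$. It changes $G(I)$ by at most $C\osc_JB\le CA_J$, because just before and just after it the side changes a bounded number of times in $J$. At the end we have the dynamics with constant control $\chi_I$. This proves the statement about the right endpoint, and
$$
L(I)+\tfrac12\sum_{J\subset I,\ J\text{ active}}A_J\le\osc_IU^{\chi_I}\le C\|B\|_I,\qquad|G(I)|\le C\|B\|_I .
$$
The last bound holds for all subcells too, so $\|G\|_I\le C\|B\|_I$ by \eqref{norms}. Write the first term of \eqref{euler} in terms of $B$ and $G$ as in \eqref{BG}. Then \eqref{young} gives
$$
|X(I)|\le C(1+\|X\|_I)(\|B\|_I+\|G\|_I)+L(I)\le C\|B\|_I .
$$
Choose $C_0$ larger than twice each of these constants. Then $|X(J)|\le C_0\|B\|_J$ for every $J\subset I$, and \eqref{norms} closes the induction.
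\end{proof}

It remains to show that good cells are not much more frequent than active ones. For $\psi\in\Psi$ let
$$
f^\psi(r)=c\,\1_{r>0}\int_0^r(r-z)^{1/2-H}\psi''(z)\,dz .
$$
By the semigroup property of fractional integrals, $c$ can be chosen so that $\int k_{0,t}f^\psi\,dr=\psi(t)$. The function $f^\psi$ is bounded, and two integrations by parts show that it is $O(r^{-H-3/2})$ at infinity. Therefore
$$
\Theta(I)=\Theta_0(I)\vee\max_{\psi\in\Psi}\Big|\int f^\psi_I\cdot dW\Big|
$$
is a gauge, and from now on it defines the good cells. Let $K_0$ be its constant from Lemma \ref{lem:scales} with $\varepsilon=\frac12$. Put $\phi(z)=\min(1,(K_0+1-z)_+)$, and for $\lambda\in(0,1]$ define
$$
w(J)=\prod_{I\supsetneq J}\big(1+\lambda\phi(\Theta(I))\big),\qquad\Sigma=\E\sum_{J\text{ active}}w(J)|J|^H .
$$

\begin{lemma}\label{lem:insert}
For every $K\ge1$ there is $C_K$, independent of $n$ and $\lambda$, such that
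$$
\E\sum_{J\ K\text{-good}}w(J)|J|^H\le C_K(1+\Sigma),
$$
where the sum is over generations less than $n$.
\end{lemma}
\begin{proof}
Put $R=K/\delta$. Any bounded number of generations contributes at most a constant. So we may assume that $R|J|^H\le A_0$, that $K|J|^H\le\rho$, and that the generation of $J$ exceeds the number $D=D(K)$ chosen below. Fix $J$. Let $T_\psi$ be the shift that adds the drift $Rf^\psi_J$ to $W$. It adds $R|J|^H\psi^J$ to $B$, and so it changes $B$ only inside $J$.

Suppose that $J$ is $K$-good. We first show that the shift does not affect distant ancestors. Let $I=J^{(i)}$, $A\ge|I|^H$ and $\varphi\in\Psi$. The condition $\|B-A\varphi^I\|_I\le\delta A$ consists of the inequalities
$$
|B(J_1)-A\varphi^I(J_1)|\le\delta A(|J_1|/|I|)^\gamma,\qquad J_1\subset I\text{ a cell}.
$$
If $J_1\not\subset J$, the shift does not change the left side. If $J_1\subset J$, then both before and after the shift the left side is at most
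$$
C(K)|J|^H\Big(\frac{|J_1|}{|J|}\Big)^\gamma+CA\frac{|J_1|}{|I|}\le\big(C(K)4^{-i(H-\gamma)}+C4^{-i(1-\gamma)}\big)A\Big(\frac{|J_1|}{|I|}\Big)^\gamma .
$$
So there is $D$ such that, for $i>D$, the condition holds after the shift exactly when it holds before.

Next we claim that one of the cells $J,J^{(1)},\dots,J^{(D)}$ is active, either for $W$ or for some $T_\psi W$. Choose $\psi$ fitting $(X_{s_J},\chi_J)$, and suppose that $J^{(1)},\dots,J^{(D)}$ are inactive for both $W$ and $T_\psi W$. The decisions made before $J$ is reached concern ancestors of $J$ and cells to the left of $J$. By the previous paragraph and induction along the order of visits, all these decisions agree for $W$ and $T_\psi W$. So $X_{s_J}$ and $\chi_J$ agree too. For $T_\psi W$, the cell $J$ then satisfies \eqref{active} with $A=R|J|^H$. This proves the claim.

By \eqref{orth}, the shift changes $\Theta(J^{(i)})$ by at most $CR4^{-i\nu}$. Since $\phi$ is Lipschitz, $w(J)$ changes by a factor bounded in terms of $K$. Also $w(J)\le2^Dw(J^{(i)})$ for $i\le D$. Finally, for every nonnegative functional $\Xi$, the Cameron--Martin formula gives
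$$
\E\big[\Xi(T_\psi W)\1_{\Theta(J)\le K}\big]\le\exp\big(RK+\tfrac12R^2\|f^\psi\|_{L^2}^2\big)\,\E\,\Xi(W).
$$
Combining these facts, we obtain
$$
\E\big[w(J)\1_{J\text{ is }K\text{-good}}\big]\le C(K)\sum_{i=0}^D\E\big[w(J^{(i)})\1_{J^{(i)}\text{ is active}}\big].
$$
Multiply by $|J|^H$ and sum over $J$. Each cell occurs at most $4^{D+1}$ times on the right.
\end{proof}

\begin{proposition}\label{prop:tight2}
Fix a small $A_0$. For the first coordinates $Y^n$ of $X^n$, the sequence \eqref{count} is tight for some $\eta>0$.
\end{proposition}
\begin{proof}
Let $k_*$ be the least $k\ge0$ with $4^{-k\gamma}\|B\|_{[0,1]}\le c_0$. Proposition \ref{prop:det} applies to every cell of generation at least $k_*$. So the sum of $A_J$ over all active cells is at most $C4^{k_*}$, and $\E4^{k_*}<\infty$. Insert
$$
w(J)=1+\lambda\sum_{I\supsetneq J}\phi(\Theta(I))w(I)
$$
into the definition of $\Sigma$, and use $|J|^H\le A_J$. The term $1$ and the finitely many cells $I$ with $(K_0+1)|I|^H>c_0$ contribute at most a constant.

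Consider any other $I$ with $\phi(\Theta(I))>0$ that contains an active cell. Then $\|B\|_I\le(K_0+1)|I|^H\le c_0$. By Proposition \ref{prop:det}, the sum of $A_J$ over the active $J\subset I$ is at most $C|I|^H$. For any such $J$ we also have $|Y_{s_I}|\le\delta A_J+\osc_IY\le C|I|^H$. Hence $I$ is $K_1$-good for a constant $K_1$, and Lemma \ref{lem:insert} gives
$$
\Sigma\le C+C\lambda C_{K_1}(1+\Sigma).
$$
As $\Sigma$ is finite, it is bounded uniformly in $n$ once $\lambda$ is fixed small enough. By Lemma \ref{lem:scales}, $w(J)\ge(1+\lambda)^{k/2}$ for all cells of large generation $k$. Lemma \ref{lem:insert}, now with arbitrary $K$, shows that Proposition \ref{prop:criterion} applies with $4^{2\eta}=(1+\lambda)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pathwise}]
\emph{Flat interface.} Let $F(z)=z_1$ and $x_1\ge0$. By Proposition \ref{prop:tight2} and Fatou's lemma, almost surely \eqref{count} is bounded along a random subsequence. By Proposition \ref{prop:det}, the paths $X^n$ are bounded in every H\"older norm of order less than $H$. So a further subsequence converges uniformly to some $X\in C^{H-}$, and $Y=X^1$ is thin.

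Suppose that $\pm Y>0$ on $[u,v]$. For large $n$ in the subsequence, the side is $\pm$ and $L$ is constant on $[u,v]$. Between grid points of this interval, the increment of $X^n$ is a Riemann sum for $\int\sigma_\pm(X^n)dB$. Apply Young's inequality and let $n\to\infty$. This gives the hypothesis of Lemma \ref{lem:remove} with $Z=X$ and $g=\sigma(X)$. Hence $X$ is a regular solution.

The maximal active cells have control $+$. By the endpoint statement in Proposition \ref{prop:det}, $Y^n\ge0$ outside them. Inside them $|Y^n|\le CA_0$, with $C$ independent of $A_0$. So $Y\ge-CA_0$. Letting $A_0$ run through a sequence tending to zero proves (1) for $x_1\ge0$. The case $x_1\le0$ is symmetric, since by Lemma \ref{lem:remove} the value of $\sigma$ on the interface plays no role.

\emph{General interface.} Let $B^+,B^-$ be two further independent scalar fractional Brownian motions. Consider the following system for $(Y,X,Z)\in\R\times\R^d\times\R$, started from $(F(x),x,0)$, where $\pm$ is the sign of $Y$:
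$$
dY=a_\pm(X)\cdot dB+\min(|Y-F(X)|,1)\,dB^\pm,\qquad dX=\sigma_\pm(X)\,dB,\qquad dZ=dB^\pm .
$$
Its interface is flat, and its coefficients are bounded and Lipschitz on each side. If $|y|\le\rho/2$, then either $|F(z)|\le\rho$ or $|y-F(z)|\ge\rho/2$. So the system satisfies Assumption \ref{ass}, with $\rho^2/4$ in place of $\rho$, and the flat case applies.

Take a regular solution of the system and put $\Delta=Y-F(X)$. On $\{Y\ne0\}$, the chain rule for Young integrals gives $d\Delta=\min(|\Delta|,1)\,dZ$. If $\Delta\not\equiv0$, there is an interval $(u,v]$ on which $0<|\Delta|<1$, with $\Delta_u=0$. By Lemma \ref{lem:remove}, applied on compact subintervals, $\log|\Delta|-\sgn(\Delta)Z$ is constant on $(u,v]$. This contradicts $\Delta_u=0$. Therefore $Y=F(X)$, and $X$ is a regular solution of \eqref{sde}. The conclusion involves only $B$, so Fubini's theorem gives (1).

\emph{Non-uniqueness.} Let $F(x)=0$, and suppose that there are only finitely many regular solutions. By (1), one of them satisfies $F(X)\ge0$ on $[0,1]$. Lemma \ref{lem:remove} with $g=\sigma_+(X)$ shows that it solves $dX=\sigma_+(X)dB$. Hence $F(X_t)=a_+(x)\cdot B_t+O(t^{2\gamma})$ as $t\to0$. By the law of the iterated logarithm, $\liminf_{t\to0}a_+(x)\cdot B_t/t=-\infty$ almost surely. This contradicts $F(X)\ge0$ and proves (2).
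\end{proof}

\subsection{The case of two constant regimes}
Let $d=1$ and $F(z)=z$, and let $\sigma_\pm=a_\pm^\top$ be constant and linearly independent, as in \eqref{two}. Then both theorems apply. The construction also relates the equation to one with a reflection term.

\begin{corollary}\label{cor:reflected}
In this setting, let $x=0$. Almost surely, the reflected fractional Brownian motion
$$
a_+\cdot B_t-\min_{s\le t}a_+\cdot B_s
$$
is a uniform limit of regular solutions of \eqref{sde}. So is $a_-\cdot B_t-\max_{s\le t}a_-\cdot B_s$.
\end{corollary}
\begin{proof}
Here $U^+=a_+\cdot B$ for every $n$. By Proposition \ref{prop:det}, $Y^n$ equals the first reflected path outside the maximal active cells. Inside them, both paths are $O(A_0)$. Let $n\to\infty$ as in the proof of Theorem \ref{thm:pathwise}, and then let $A_0\to0$. The second claim is symmetric.
\end{proof}

As a second example, consider two particles driven by $B^1$ and $B^2$, where the upper particle has volatility $v_1\ge0$ and the lower one has volatility $v_2\ge0$, with $v_1\ne v_2$. This is the fractional version of the driftless model in \cite{FIKP}. Take the difference of the positions as the first coordinate. Then $a_+=(v_1,-v_2)$ and $a_-=(v_2,-v_1)$ are linearly independent. So the system has a regular weak solution from every initial position. If the particles start together, it has infinitely many regular solutions for almost every noise path.

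\section{Discussion}
We have solved fractional equations whose coefficient has a non-collinear jump, so that no Lamperti or Doss transform is available. For the scalar equation with two constant regimes, started at the interface, the angle between the regimes determines the number of regular solutions. There is exactly one at angle $0$, namely the oscillating process \eqref{ogp}. There are none at angle $\pi$, and there are infinitely many at every angle in between.

Several questions remain open. We have not shown that the adapted solution is unique, or that it is a function of the noise alone. We have also not constructed adapted solutions for variable normal components, where the monotonicity behind \eqref{assoc} is lost. Finally, our results do not cover points at which several interfaces meet, which occur in rank-based systems of three or more particles.

\end{document}
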